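\documentclass[12pt, hidelinks]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newcommand{\eps}{\varepsilon}
\newcommand{\MEV}{\mathsf{MEV}}
\newcommand{\Ng}{\mathsf{N}}
\newcommand{\Db}{\mathsf{D}}

\title{The Complexity of Routing MEV:\\ An Accuracy Threshold for Selfish Routing\\ with Sandwich Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulkarni, Diamandis and Chitra model users who trade one pair of tokens through a network of constant function market makers (CFMMs) as players in a selfish routing game. Each route has a slippage limit, which a sandwich attacker exhausts. They compute the equilibria of two small networks and propose their framework as a way to estimate the costs and profits of Maximal Extractable Value (MEV). We determine how far such computations can be taken on acyclic networks of constant product and constant sum pools. Suppose that the order has price impact at most a small $\theta$, and that all slippage limits are at most $\eta\le\theta$. We prove that finding an equilibrium to relative accuracy $c\,\theta\eta^2$ is PPAD-hard, for an absolute constant $c>0$, even when every route has at most nine hops and every pool lies on at most twelve routes. For bounded hops and bounded routes per pool, we give a polynomial-time algorithm with accuracy $O(\theta\eta^2)$, so the lower bound is tight up to a constant factor. Without attackers, the same algorithm reaches any desired accuracy. We also show that the attackers' largest equilibrium revenue is NP-hard to approximate within some constant factor, however small the slippage limits are.
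\end{abstract}

\section{Introduction}
A trade on a decentralized exchange is visible before it is executed. Whoever orders the block can trade just before and just after it, so that the user receives only the minimum output she declared acceptable. These \emph{sandwich attacks} are a basic source of Maximal Extractable Value~\cite{DGK20}. When tokens can be exchanged along several routes, attacks also change which routes users pick.

Kulkarni, Diamandis and Chitra~\cite{KDC22} call this effect \emph{routing MEV} and give a model for it. Infinitesimal users split an order among the paths of a CFMM network, each pool pays out pro rata, and each path carries its own slippage limit. Their analysis draws on the theory of nonatomic routing games, in which equilibria minimize a convex potential~\cite{BMW56}. One might therefore hope that their computations for the Pigou and Braess networks extend to all sufficiently liquid networks. We show that they extend up to a definite accuracy and no further, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$.

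\paragraph{Prior work on MEV and routing.}
Optimal routing without attackers is a convex problem with fast solvers~\cite{ACEB22,DRCA23}. Xi and Moallemi~\cite{XM26} measure how far real trades fall short of the optimum, including sandwiched ones. Pro-rata games on a single market have a unique equilibrium under mild conditions~\cite{JDE23}. Work on the complexity of MEV has studied the attacker's best response to a fixed list of transactions, which is easy without swap fees~\cite{BCL22} and NP-hard with them~\cite{ZLS24}. In our setting the attacker's response is trivial, and the difficulty lies in how users respond to it. We know of no earlier complexity bound for the equilibria of~\cite{KDC22}.

\paragraph{Prior work on computing equilibria.}
The closest hardness results concern traffic networks. Klimm and Warode~\cite{KW20} prove that Wardrop equilibria are PPAD-hard to compute when different classes of users have different affine costs. Griesbach et al.~\cite{GHK25} give a short proof for two commodities with nonseparable costs. Both reductions write a bimatrix game into the cost functions. That freedom is absent here. There is one class of users, the price of a pool depends only on its own load, and a slippage limit adds only a constant to the logarithmic cost of a route. In a classical routing game such constants preserve the convex potential.

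We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM22}, who used it to find sharp accuracy thresholds for other games. Our intermediate arithmetic gates are similar to those of~\cite{FGH21}, and our main gadget has the zigzag shape of Roughgarden's Braess graphs~\cite{Rou06}. Our algorithm uses the standard idea of regularizing a nearly monotone problem~\cite{FP03}.

\paragraph{Main Results.}
We consider acyclic networks of constant product and constant sum pools, with one token pair, price impact at most $\theta$, and slippage limits at most $\eta\le\theta$. We ask two questions:
\begin{itemize}
\item How accurately can an equilibrium be computed when sandwich attackers are present?
\item Can the attackers' equilibrium revenue be estimated?
\end{itemize}
We answer the first in \S\ref{sec:hard} and \S\ref{sec:alg}. Ignoring the attackers gives an error of order $\eta$. Theorem~\ref{thm:alg} improves this to $O(d\,\theta\eta^2\log 2b)$ when $\theta\le 1/(2000d)$, where $d$ bounds the hops of a route and $b$ bounds the routes through a pool. Theorem~\ref{thm:hard} shows that error $c\,\theta\eta^2$ is PPAD-hard for every fixed $0<\eta\le\theta\le1/100$, already with $d=9$ and $b=12$. For these values of $d$ and $b$ and small $\theta$, the threshold is therefore
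\[
\Theta(\theta\eta^2).
\]
In particular, no fixed liquidity assumption of this kind removes the hardness. We answer the second question in \S\ref{sec:mev}: on the same class of instances, the largest equilibrium revenue is NP-hard to approximate within a factor of $1.005$.

Both bounds on accuracy come from one observation. Unequal slippage limits let users reach the same pool at exchange rates that differ by a factor $1+O(\eta)$. They then face the same price there but load the pool unequally. The lower bound compounds this small asymmetry along a chain of about $1/\eta$ pools. The algorithm exploits the fact that the asymmetry cannot be larger.

\section{Sandwich Attacks on CFMM Networks}\label{sec:model}

\paragraph{Pools and routes.}
A network is a directed acyclic graph whose vertices are tokens and whose edges are pools. Pool $e$ has forward exchange function
\[
G_e(x)=\frac{\pi_e x}{1+k_e x},\qquad \pi_e>0,\quad k_e\ge0 .
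\]
A constant product pool with reserves $(R,R')$ has $\pi_e=R'/R$ and $k_e=1/R$, and a proportional fee only rescales both numbers. The case $k_e=0$ is a constant sum pool with ample reserves, as in the examples of~\cite{KDC22}.

Users exchange $\Delta$ units of token $A$ for token $B$. A \emph{route} is a path from $A$ to $B$. Every route has at most $d$ pools, and every pool lies on at most $b$ routes. A \emph{splitting} $\alpha$ assigns amounts $\alpha_p\ge0$ with sum $\Delta$ to the routes, and $p$ is \emph{used} if $\alpha_p>0$.

\paragraph{Path outputs.}
Each pool divides its output pro rata. Its load $x_e$ and its \emph{cost} $\ell_e$, the negative logarithm of its average price, are thus determined in topological order by
\begin{equation}\label{eq:loads}
x_e=\sum_{p\ni e}\alpha_p\exp\Big(-\sum_{e'<_p\,e}\ell_{e'}\Big),
\qquad
\ell_e=-\ln\pi_e+\ln(1+k_ex_e).
\end{equation}
Here $e'<_p e$ means that $e'$ precedes $e$ on $p$. Route $p$ has price $\exp(-\sum_{e\in p}\ell_e)$, and its output $G_p(\alpha)$ is $\alpha_p$ times this price.

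\paragraph{Slippage limits.}
As in~\cite[\S3.3]{KDC22}, route $p$ has a slippage limit $\eta_p$, its users accept any output of at least $(1-\eta_p)G_p(\alpha)$, and an optimal attack makes this limit bind. We use only this end result of the attack. Users receive $(1-\eta_p)G_p(\alpha)$, and the attackers' revenue, measured in token $B$, is
\[
\MEV(\alpha)=\sum_p\eta_pG_p(\alpha).
\]
With $\tau_p=-\ln(1-\eta_p)$, users of $p$ obtain the net price $e^{-c_p}$, where
\[
c_p=\tau_p+\sum_{e\in p}\ell_e .
\]

\begin{defn}
A splitting is an \emph{$\eps$-equilibrium} if $c_p\le c_{p'}+\eps$ for every used route $p$ and every route $p'$.
\end{defn}
That is, every user gets at least $e^{-\eps}$ times the best available price. The case $\eps=0$ is the equilibrium splitting of~\cite{KDC22}. One always exists, since the costs are continuous on a simplex~\cite[Cor.~2.2.5]{FP03}.

\paragraph{Liquidity.}
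The \emph{best spot rate} is $\max_p\prod_{e\in p}\pi_e$.
\begin{defn}
A \emph{$(\theta,\eta)$-instance} is one in which all $\eta_p\le\eta$ and, for some splitting, every used route has price at least $1-\theta$ times the best spot rate.
\end{defn}
So $\theta$ bounds the price impact of the order. All data are rational, and the input lists the routes with their slippage limits.

\section{Hardness of Selfish Routing}\label{sec:hard}
Fix rationals $0<\eta\le\theta\le1/100$ and put
\[
Z=\frac{10}{\eta},\quad q=1-\frac1Z,\quad s=-\ln q,\quad M=\frac{400}{\theta},\quad L=20,\quad u=-\ln\Big(1-\frac1{MZ}\Big).
\]
Then $Z\ge1000$, $\eta/10\le s\le\eta/9$, and $\theta\eta/4000\le u\le\theta\eta/3000$. We start with the gadget that carries the construction.

\subsection{The CFMM Lever Example}\label{sec:lever}
\paragraph{Pools.}
Let $m\ge6$ be even. A \emph{lever} consists of constant product pools $0,\dots,m$, called \emph{lever pools}. Put $X_0=L$, $X_m=qL$, and $X_j=(1+q)L$ otherwise. Pool $j$ has
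\[
G_j(x)=\frac{(M+X_j)x}{M+x}\quad(j\text{ even}),
\qquad
G_j(x)=\frac{Mx}{M-X_j+x}\quad(j\text{ odd}).
\]
Each lever pool has its own input token and output token. Constant sum pools of rate $1$ lead from $A$ to its input token and from its output token to $B$.

The \emph{throughput} of pool $j$ is its output if $j$ is even and its input if $j$ is odd. Define
\[
v_j=(-1)^j\ell_j,\qquad y(v)=M(1-e^{-v}),\qquad y_j=y(v_j).
\]
Substituting into $G_j$ shows that the throughput is exactly $X_j+(-1)^jy_j$. The function $y$ is concave and increasing, with $y(0)=0$ and $y(u)=1/Z$.

\paragraph{Links.}
A \emph{connector} is a constant sum pool from the output token of one lever pool to the input token of another. For $1\le j\le m$ we add a connector between pools $j-1$ and $j$, directed from the even pool to the odd one. Its rate is $q$ if $j$ is odd and $1/q$ if $j$ is even. \emph{Link} $j$ is the route whose lever pools are exactly these two.

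Let $t_j$ be the contribution of link $j$ to the throughput of pool $j-1$. For either parity, it contributes $qt_j$ to pool $j$. Put $r_j=(-1)^j(t_j-L)$ for $1\le j\le m$, and $r_0=r_{m+1}=0$. If routes other than links contribute $\omega_j$ to pool $j$, then adding up its throughput gives
\begin{equation}\label{eq:rec}
r_{j+1}=q\,r_j+(-1)^j\omega_j-y_j,\qquad j=0,\dots,m .
\end{equation}

\paragraph{Discussion.}
We will choose slippage limits that cancel the connector rates, so that link $j$ costs a common constant plus $\ell_{j-1}+\ell_j$. Suppose that all links are used and cost exactly this constant. Then all $v_j$ equal a common value $v$, and~\eqref{eq:rec} gives
\[
y(v)\sum_{j=0}^m q^{m-j}=\sum_{j=0}^m q^{m-j}(-1)^j\omega_j .
\]
The value $v$ is visible at both ends of the lever. However, flow added at pool $m$ moves it $q^{-m}$ times as much as flow added at pool $0$. Once $m$ is a large multiple of $1/\eta$, we can write a value at one end and read it at the other without disturbing it.

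This also suggests the threshold. A unit of flow at pool $m$ moves $v$ by about $u=\Theta(\theta\eta)$, while an $\eps$-equilibrium can lose $\eps$ at each of the $\Theta(1/\eta)$ links.

\subsection{Networks that Simulate Circuits}
\begin{defn}
A \emph{circuit} has $n$ nodes. Each node $w$ has a list $I(w)$ of one or two input nodes. Repetitions and cycles are allowed, but each node occurs at most three times in all the lists together. Some nodes may be marked \emph{off}. A \emph{$\delta$-solution} is a real vector $\sigma$ with $|\sigma_w|\le\delta$ if $w$ is off, and otherwise
\[
\Big|\sigma_w-\max\Big\{0,\;1-\sum_{i\in I(w)}\sigma_i\Big\}\Big|\le\delta .
\]
\end{defn}

\paragraph{The network.}
Take one lever for each node. Call pool $m$ its \emph{write port} and pools $0,2,4$ its \emph{read ports}. Each occurrence of a node in a list gets its own read port in that node's lever. For each $w$, chain the write port of $w$ to the one or two read ports assigned to $I(w)$, using connectors of rate $1$. The \emph{gate route} of $w$ is the route whose lever pools are exactly these ports.

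A \emph{solo route} contains exactly one lever pool. Finally, add a \emph{direct route}, a constant sum pool of rate $q^2$ from $A$ to $B$, and set $\Delta=500\,n(m+1)$. The slippage limits are given in Table~\ref{tab}. They are rational and at most $1-q^8\le\eta$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Route & $\tau_p$ & $c_p-2s$\\ \hline
direct route & $0$ & $0$\\
link $j$, $j$ odd & $s$ & $\ell_{j-1}+\ell_j$\\
link $j$, $j$ even & $3s$ & $\ell_{j-1}+\ell_j$\\
solo route through pool $j$ & $3s$ & $\ell_j+s$\\
gate route of a node that is not off & $2s-u$ & (sum of its ports' costs) $-\,u$\\
every other route & $8s$ & see Appendix~\ref{app:sim}\\ \hline
\end{tabular}
\caption{Slippage limits, and costs relative to the direct route.}\label{tab}
\end{table}

The gate chains are disjoint and no connector leaves an odd pool, so the network is acyclic. A route visits at most three even pools and then at most one odd pool, so $d\le9$. The $i$th port of a chain lies on at most $3i(4-i)\le12$ routes, and every other pool on at most as many, so $b\le12$.

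Each lever pool has spot rate at most $(1-\theta/10)^{-1}$. The best spot rate is thus at most $q^{-1}(1-\theta/10)^{-4}$. Since $q^3(1-\theta/10)^4\ge1-0.7\theta$, putting the whole order on the direct route shows that this is a $(\theta,\eta)$-instance.

\begin{prop}\label{prop:sim}
Let $0<\delta\le1/50$, let $m\ge4+Z\ln(180/\delta)$ be even, and let $0\le\eps\le\delta u/(10m)$. In any $\eps$-equilibrium, let $\sigma_w$ be the cost of the write port of $w$ divided by $u$. Then $\sigma$ is a $\delta$-solution. Moreover:
\begin{enumerate}
\item[(i)] the direct route is used, and all other used routes are links or gate routes;
\item[(ii)] in each lever, $-m\eps\le v_j\le u+4m\eps$ and $|v_j-v_m|\le m\eps$ for all $j$;
\item[(iii)] a gate route contributes at most $2$ to the throughput of its write port, and at most $3$ to that of each of its read ports.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:sim}. Its main task is to show that no link empties, which the discussion above took for granted.

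\subsection{The Lower Bound}
A Pure-Circuit instance is a set of gates on a set of nodes, with each node the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following rules. A NOR gate (two inputs) or NOT gate (one input) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$. Finding a solution is PPAD-hard, even if each node is the input of exactly one gate~\cite[Cor.~2.3]{DFHM22}.

\begin{theorem}\label{thm:hard}
Let $c=10^{-9}$. For all fixed rationals $0<\eta\le\theta\le1/100$, it is PPAD-hard to find a $c\,\theta\eta^2$-equilibrium of a $(\theta,\eta)$-instance, even with $d\le9$ and $b\le12$.
\end{theorem}
\begin{proof}
A node with list $(a)$ computes $\Ng(a)=\max\{0,1-a\}$, and one with list $(a,a)$ computes $\Db(a)=\max\{0,1-2a\}$. Writing $[\,\cdot\,]$ for truncation to $[0,1]$, we have for all real $a$
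\begin{equation}\label{eq:clip}
\Db\Db(a)=[4a-1],\qquad \Ng\Db\Db\Ng(a)=[4a-2].
\end{equation}
Replace a PURIFY gate with input $a$ by these two chains. Replace a NOR gate by $\Db\Db(\max\{0,1-a-a'\})$, and a NOT gate by the same chain with $a'$ omitted. Each node then occurs at most three times in the lists.

Take a $\delta$-solution with $\delta=1/50$. Read values at most $1/4$ as $0$, values at least $3/4$ as $1$, and all others as $\bot$. Each chain has total error at most $8\delta<1/4$. The functions in~\eqref{eq:clip} are both $0$ for $a\le1/4$ and both $1$ for $a\ge3/4$. The first is $1$ for $a\ge1/2$ and the second is $0$ for $a\le1/2$. So the PURIFY gates are satisfied.

If all inputs of a NOR or NOT gate are at most $1/4$, the exact value of its chain is $1$. If one input is at least $3/4$, the exact value is at most $4\delta$, because the other input is at least $-\delta$. As $12\delta<1/4$, these gates are satisfied too.

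Now apply Proposition~\ref{prop:sim} with an even $m$ between $4+Z\ln9000$ and $10Z$. The network has $O(n/\eta)$ pools, and $\delta u/(10m)\ge\theta\eta^2/(2\cdot10^8)$.
\end{proof}

\section{A Matching Algorithm}\label{sec:alg}
We now show that the accuracy in Theorem~\ref{thm:hard} has the right order. Informally:
\begin{center}
\textit{Raising each slippage limit by $O(\theta\eta^2)$, in a way that grows with the route's volume,\\ lets us reach an equilibrium by solving a sequence of classical routing games.}
\end{center}

\paragraph{Normalization.}
Delete pools that lie on no route. Measure each token in units of its best spot rate to $B$, and rescale so that $\Delta=1$. Then $f_e=-\ln\pi_e\ge0$ and the best spot rate is $1$. Write $N_e=\sum_{p\ni e}\alpha_p$ and $k_p=\sum_{e\in p}k_e$.

Let $\varphi$ interpolate $\log_2(1+z)$ linearly between the points $z=2^j-1$ for $z\le30b$, and be constant for $z\ge30b$. Put
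\[
\nu=10^4\,d\,\theta\eta^2,\qquad \psi_p(t)=\nu\,\varphi(b\,k_pt/\theta),\qquad \Psi=\nu\,\varphi(30b),\qquad \xi=\frac{\Psi}{14d}.
\]
Thus $0\le\psi_p\le\Psi$. Round each $f_e$ and $\tau_p$ down to a nonnegative rational within $\xi$. The three lemmas below assume $\eta\le\theta\le1/(2000d)$ and $\Psi\le\eta$, and are proved in Appendix~\ref{app:alg}.

\paragraph{A classical game with offsets.}
Let $\mathcal B$ be the box of vectors $\beta$ with $|\beta_e|\le\theta/d$, and with $\beta_e=0$ whenever $k_e=0$. Give it the Euclidean norm $\|\beta\|^2=\sum_{k_e>0}\beta_e^2/k_e$. For $\beta\in\mathcal B$, let $\Gamma(\beta)$ be the game with route costs
\[
C_p=\tau_p+\psi_p(\alpha_p)+\sum_{e\in p}(f_e+h_e),\qquad h_e=k_eN_e-\beta_e .
\]
Its equilibria are the minimizers of the convex potential
\[
\sum_p\Big(\tau_p\alpha_p+\int_0^{\alpha_p}\psi_p\Big)+\sum_e\Big((f_e-\beta_e)N_e+\tfrac12k_eN_e^2\Big).
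\]
Splitting each $\alpha_p$ into the linear pieces of $\psi_p$ turns this into a convex quadratic program. Such programs can be solved exactly in polynomial time~\cite{KTK80}.

\paragraph{Updating the offsets.}
The offset $\beta_e$ is meant to account for the tokens lost on the way to pool $e$. Let $\chi(h)=\ln\int_0^1e^{ht}\,dt$, so that $\chi(0)=0$, $0\le\chi'\le1$, and $he^{\chi(h)}=e^h-1$. Given an equilibrium $\alpha$ of $\Gamma(\beta)$, define
\[
\rho_{p,e}=\chi(h_e)+\sum_{e'<_p\,e}(f_{e'}+h_{e'}),
\qquad
T(\beta)_e=k_e\sum_{p\ni e}\alpha_p\big(1-e^{-\rho_{p,e}}\big).
\]

\begin{lemma}\label{lem:apriori}
In an equilibrium of $\Gamma(\beta)$, we have $k_eN_e\le30\theta$, $k_p\alpha_p\le30\theta$, and $\rho_{p,e}\ge-\theta$ for all $p$ and $e$. If $p$ is used and both $p$ and $p'$ contain $e$, then $\rho_{p,e}\le30\theta$ and
\begin{equation}\label{eq:exchange}
\rho_{p,e}\le\rho_{p',e}+3\eta .
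\end{equation}
Furthermore, $T(\beta)\in\mathcal B$.
\end{lemma}
Inequality~\eqref{eq:exchange} says that all users arrive at a pool at nearly the same rate. It is the reason that $\nu$ can be as small as $\theta\eta^2$.

\begin{lemma}\label{lem:contract}
For $\beta,\beta'\in\mathcal B$ and any choice of equilibria, $\|T(\beta)-T(\beta')\|\le\frac12\|\beta-\beta'\|$.
\end{lemma}

\begin{lemma}\label{lem:fixed}
If $|\beta_e-T(\beta)_e|\le\xi$ for all $e$, then any equilibrium of $\Gamma(\beta)$ is a $2\Psi$-equilibrium of the original instance.
\end{lemma}

\begin{theorem}\label{thm:alg}
There is a polynomial-time algorithm that, given rationals $0<\eta\le\theta\le1/(2000d)$ and a $(\theta,\eta)$-instance, returns an $O(d\,\theta\eta^2\log2b)$-equilibrium. The implied constant is absolute.
\end{theorem}
\begin{proof}
Suppose first that $\Psi\le\eta$. Start at $\beta=0$, and repeatedly replace $\beta$ by a point of $\mathcal B$ on a fixed rational grid, within distance $\zeta$ of $T(\beta)$. By Lemma~\ref{lem:contract}, one step takes the residual $R=\|\beta-T(\beta)\|$ to at most $R/2+3\zeta/2$. Each coordinate of the residual is at most $\sqrt{k_e}\,R$ in absolute value. So polynomially many steps, with $\log(1/\zeta)$ polynomial in the input size, reach the hypothesis of Lemma~\ref{lem:fixed}. We obtain a $2\Psi$-equilibrium.

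If $\Psi>\eta$, set all slippage limits to zero and run the same procedure with $\eta'=\eta^2/\Psi<\eta$, for which $\Psi'=\eta'$. Since the true $\tau_p$ are at most $2\eta$, the result is a $4\eta$-equilibrium. In both cases the error is at most $4\Psi\le4\nu\log_2(1+30b)$.
\end{proof}

\begin{note}
If there are no attackers, we may take $\eta$ as small as we like. For $\theta\le1/(2000d)$, this gives an $\eps$-equilibrium in time polynomial in the input size and $\log(1/\eps)$. The same holds if all routes share one limit, since a common limit does not affect the equilibrium condition. It also holds if attacks only multiply the output of individual pools by constants, as in the Pigou and Braess examples of~\cite{KDC22}, provided that the resulting network has price impact at most $\theta$. The hardness comes from limits that vary by route.
\end{note}

\section{Estimating Routing MEV}\label{sec:mev}
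One might want only the attackers' revenue, and not the splitting itself. In a lever, odd and even links have different slippage limits, so the revenue reveals the stored value.

\begin{prop}\label{prop:mev}
In the setting of Proposition~\ref{prop:sim}, suppose that $\eps=0$ and $m\ge3200Z$. Then
\[
\Big|\frac{Z}{mn}\,\MEV(\alpha)-40+\frac1n\sum_w\sigma_w\Big|\le\frac1{10}.
\]
\end{prop}
We prove this in Appendix~\ref{app:mev}. We combine it with the familiar device of encoding truth assignments in the choice among equilibria~\cite{GZ89}.

\begin{theorem}\label{thm:mev}
Fix rationals $0<\eta\le\theta\le1/100$. For $(\theta,\eta)$-instances with $d\le9$ and $b\le12$, it is NP-hard to approximate the maximum of $\MEV(\alpha)$ over exact equilibria $\alpha$ within a factor of $1.005$.
\end{theorem}
\begin{proof}
We reduce from 3SAT. For each variable, create two \emph{literal nodes} $x$ and $\bar x$, with $I(x)=(\bar x,\bar x)$ and $I(\bar x)=(x,x)$. Pass each through the chain $[4a-2]$ of~\eqref{eq:clip}. Evaluate the formula on the results, using $\Ng\Ng$ to make copies, $\Ng(\max\{0,1-a-a'\})$ for OR, and $\max\{0,1-\Ng(a)-\Ng(a')\}$ for AND.

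Attach to the output a complete ternary tree of $\Ng$ nodes, of odd depth, that contains at least $99\%$ of all $n$ nodes. At least three quarters of the tree's nodes compute the negation of the output.

Build the network with $\delta=2^{-n}/100$ and an $m=O(nZ)$ that satisfies both propositions. Apart from the literal nodes, the circuit is acyclic. So a $\delta$-solution is within $2^n\delta=0.01$ of the \emph{exact evaluation} that starts from its values on the literal nodes.

Suppose that the formula is unsatisfiable, and take any equilibrium. We cannot have both $\sigma_x>1/2$ and $\sigma_{\bar x}>1/2$. So for each variable, at least one of its two chains evaluates exactly to $0$. Some clause consists entirely of such literals, and the exact output is $0$. The average of $\sigma$ is then at least $0.73$, and $\MEV\le39.37\,mn/Z$ by Proposition~\ref{prop:mev}.

Suppose that the formula is satisfiable. Switch off the false literals of a satisfying assignment, and take an equilibrium of the resulting instance. By Proposition~\ref{prop:sim}, false literals have $0\le\sigma\le\delta$ and true literals have $\sigma\ge1-3\delta$. The gate routes of the false literals are unused. With its original slippage limit, each such route would cost at least $u(2(1-3\delta)-1)>0$ more than the direct route. Hence the splitting is also an equilibrium of the original instance, with the same revenue. Its exact output is $1$, so the average of $\sigma$ is at most $0.27$ and $\MEV\ge39.63\,mn/Z$. Finally, $39.63/39.37>1.005$.
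\end{proof}

\section{Conclusion and Future Work}
On liquid acyclic networks of constant product and constant sum pools, with bounded hops and bounded routes per pool, selfish routing with sandwich attacks is tractable down to accuracy $\Theta(\theta\eta^2)$ and PPAD-hard below it. For protocol designers the message is mixed. An efficient algorithm can keep each user's regret far below the slippage limits. On the other hand, the attackers' largest equilibrium revenue admits no approximation scheme unless $\mathrm P=\mathrm{NP}$.

Several gaps remain. Our two constants are far apart, and we do not know whether the factor $d\log2b$ in Theorem~\ref{thm:alg} is needed. The algorithm does not cover large price impact, cyclic networks, or other trading functions. Our lower bound protects every user, and it is open whether the same threshold holds when only the average regret must be small.

\appendix
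\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}
The hypotheses give $m\eps\le u/500$, $5\eps<s$, and $2u+\eps<s$.

\paragraph{Step 1: the direct route is used.}
A used route costs at most $2s+\eps$. Its connectors cost at least $-s$ in total, and each of its at most four lever pools costs at least $\ln(1-\theta/10)$. So each lever pool on it has $\ell_j\le3s+\eps+0.31\theta\le\theta$. The load of such a pool is at most $X_je^\theta+M(e^\theta-1)<500$.

Every route other than the direct one delivers its whole input to its first lever pool. These routes therefore carry less than $500\,n(m+1)=\Delta$, and the direct route is used. Consequently
\begin{equation}\label{eq:compl}
c_p-2s\ge-\eps\ \text{ for all }p,\qquad c_p-2s\le\eps\ \text{ for used }p .
\end{equation}
Applying this to the solo routes gives $\ell_j\ge-s-\eps$ for every lever pool. A route in the last row of Table~\ref{tab} then has $c_p-2s\ge6s-s-4(s+\eps)>\eps$, and is unused.

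Fix a lever. Let $\gamma_j\ge0$ and $z_j\ge0$ be the contributions of gate routes and solo routes to the throughput of pool $j$. Ports are even, so~\eqref{eq:rec} reads
\begin{equation}\label{eq:rec2}
r_{j+1}=q\,r_j+\gamma_j+(-1)^jz_j-y_j .
\end{equation}
By~\eqref{eq:compl}, $z_j>0$ requires $\ell_j\le-s+\eps<0$.

For link $j$, the quantity $c_p-2s$ is the value of $v$ at its even pool minus the value at its odd pool. If the two values differ by more than $\eps$, then by~\eqref{eq:compl} the even pool has the larger one and $t_j=0$. Thus
\begin{equation}\label{eq:jump}
v_{j-1}>v_j+\eps\ \Longrightarrow\ r_j=L,
\qquad
v_j>v_{j-1}+\eps\ \Longrightarrow\ r_j=-L .
\end{equation}

\paragraph{Step 2: $v_j\ge-m\eps$.}
Suppose that the smallest of the $m+1$ values $v_j$ is below $-m\eps$. Sort the values and stop at the first gap larger than $\eps$, or at the end if there is none. This gives a level $h<0$ such that $S=\{j:v_j\le h\}$ is nonempty and all other values exceed $h+\eps$.

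Let $\{i,\dots,k\}$ be a maximal interval in $S$. By~\eqref{eq:jump} and $r_0=r_{m+1}=0$, we have $r_i\ge0\ge r_{k+1}$. On $S$ we have $y_j<0$. Odd pools in $S$ have $\ell_j>0$, and hence $z_j=0$. So~\eqref{eq:rec2} gives $r_{j+1}>qr_j$ for $i\le j\le k$. This forces $r_{k+1}>0$, a contradiction.

\paragraph{Step 3: $v_j\le u+4m\eps$.}
Step 2 holds in every lever. If $\gamma_j>0$, then~\eqref{eq:compl} for the gate route gives $v_j\le u+\eps+2m\eps\le u+3m\eps$.

Suppose that some value exceeds $u+4m\eps$. As before, there is a level $h>u+3m\eps$ such that $S=\{j:v_j\ge h\}$ is nonempty and all other values are below $h-\eps$. A maximal interval $\{i,\dots,k\}$ in $S$ has $r_i\le0\le r_{k+1}$ by~\eqref{eq:jump}. On $S$ we have $y_j>0$ and $\gamma_j=0$, and even pools have $z_j=0$. So $r_{j+1}<qr_j$ for $i\le j\le k$. This forces $r_{k+1}<0$, a contradiction.

\paragraph{Step 4: no link empties.}
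Steps 2 and 3 give $|\ell_j|\le2u<s-\eps$ and $|y_j|\le2/Z$. In particular all $z_j$ vanish, which completes (i). Solving~\eqref{eq:rec2} gives
\begin{equation}\label{eq:solved}
r_{j+1}=\sum_{i=0}^jq^{j-i}(\gamma_i-y_i),
\qquad\text{where}\qquad
\Big|\sum_{i=0}^jq^{j-i}y_i\Big|\le2 .
\end{equation}
Taking $j=m$ and using $r_{m+1}=0$ gives $\gamma_m\le2$. After its write port, a gate route passes at most two pools, each of price at most $e^{2u}$. So it contributes at most $3$ to a read port, which proves (iii).

Now $\sum_i\gamma_i\le11$, so $|r_j|\le13<L$ for all $j$. By~\eqref{eq:jump}, neighboring values of $v$ differ by at most $\eps$. This completes (ii).

\paragraph{Step 5: the gates.}
By (ii), every port of a node $w$ has cost within $\delta u/10$ of $u\sigma_w$, and $\sigma_w\ge-\delta/10$.

Suppose that the gate route of $w$ is unused, so that $\gamma_m=0$ in its lever. Then~\eqref{eq:solved} with $j=m$ gives
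\[
\sum_{i=0}^mq^{m-i}y_i\le9q^{m-4}\le\frac{\delta}{20},
\qquad\text{while}\qquad
\sum_{i=0}^mq^{m-i}\ge\frac Z2 .
\]
So some $y_i\le\delta/(10Z)$. By concavity $\delta/(10Z)\le y(\delta u/10)$, so $v_i\le\delta u/10$ and $\sigma_w\le\delta/5$. This settles the nodes that are off.

For any other node, put $g=1-\sum_{i\in I(w)}\sigma_i$. Applying~\eqref{eq:compl} to its gate route gives $\sigma_w\ge g-0.3\delta$, and also $\sigma_w\le g+0.3\delta$ if the route is used. If it is unused, then $\sigma_w\le\delta/5$. In both cases $|\sigma_w-\max\{0,g\}|\le0.3\delta$. \qed

\section{Proofs of the Lemmas in \S\ref{sec:alg}}\label{app:alg}
We write $g(\rho)=1-e^{-\rho}$. On $[-\theta,\infty)$, both $g$ and $e^{-\rho}$ are $2$-Lipschitz. We also use $\tau_p+\psi_p\le3\eta$ and $\sum_{e\in p}|\beta_e|\le\theta$.

\subsection{Proof of Lemma~\ref{lem:apriori}}
Let $\alpha^\circ$ be a splitting that witnesses the liquidity condition, with true loads $x^\circ$ and costs $\ell^\circ$. Its used routes have $\sum_{e\in p}\ell^\circ_e\le2\theta$. Hence $N^\circ_e\le2x^\circ_e$ and $k_ex^\circ_e\le2\ln(1+k_ex^\circ_e)$. It follows that on these routes
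\[
\sum_{e\in p}(f_e+k_eN^\circ_e)\le8\theta .
\]
Let $\Lambda$ be the common cost of the used routes in the equilibrium $\alpha$ of $\Gamma(\beta)$. Then $\Lambda=\sum_p\alpha_pC_p\ge\sum_ek_eN_e^2-\theta$. Using $N_eN_e^\circ\le\frac12(N_e^2+N_e^{\circ2})$, we also have
\[
\Lambda\le\sum_p\alpha^\circ_pC_p\le3\eta+\theta+8\theta+\tfrac12\sum_ek_eN_e^2\le12\theta+\tfrac12(\Lambda+\theta).
\]
So $\Lambda\le25\theta$, and every used route has $\sum_{e\in p}(f_e+k_eN_e)\le26\theta$. This gives the stated upper bounds on $k_eN_e$, $k_p\alpha_p$ and $\rho_{p,e}$. The bound $\rho_{p,e}\ge-\theta$ follows from $h_e\ge-\theta/d$.

For~\eqref{eq:exchange}, follow $p'$ up to $e$ and $p$ from there on. The graph is acyclic, so this is a route $p''$. Since $p$ is used, $C_p\le C_{p''}$. Cancelling the common part gives $\rho_{p,e}\le\rho_{p',e}+\tau_{p''}+\psi_{p''}(\alpha_{p''})\le\rho_{p',e}+3\eta$.

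Finally, $|g(\rho_{p,e})|\le60\theta$ on used routes, so $|T(\beta)_e|\le1800\theta^2\le\theta/d$. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}
Primes denote quantities in the equilibrium $\alpha'$ of $\Gamma(\beta')$. Put $R=\|\beta-\beta'\|$ and
\begin{gather*}
z_e=k_e(N_e-N'_e),\qquad V_e=\sum_{p\ni e}|\alpha_p-\alpha'_p|,\qquad D_p=\sum_{e\in p}|h_e-h'_e|,\\
S_p=(\alpha_p-\alpha'_p)\big(\psi_p(\alpha_p)-\psi_p(\alpha'_p)\big)\ge0 .
\end{gather*}
Sums over pools below are restricted to $k_e>0$, since $h_e=h'_e=0$ for the others.

\paragraph{Stability of the classical game.}
The two equilibrium conditions give $\sum_p(\alpha_p-\alpha'_p)(C_p-C'_p)\le0$, that is,
\[
\|z\|^2+\sum_pS_p\le\langle z,\beta-\beta'\rangle .
\]
Since $h-h'=z-(\beta-\beta')$, it follows that
\begin{equation}\label{eq:stab}
\|z\|\le R,\qquad \|h-h'\|\le R,\qquad \sum_pS_p\le R^2/4 .
\end{equation}
For $t\le30b$, the slope of $\varphi$ on $[0,t]$ is at least $1/(1+t)$. By Lemma~\ref{lem:apriori}, when $k_p>0$ we therefore have
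\[
S_p\ge\frac{\nu\,(\alpha_p-\alpha'_p)^2}{\theta/(bk_p)+\alpha_p+\alpha'_p}.
\]
Over the at most $b$ routes through $e$, these denominators sum to at most $61\theta/k_e$. Cauchy--Schwarz gives $k_eV_e^2\le(61\theta/\nu)\sum_{p\ni e}S_p$. Summing over pools,
\begin{equation}\label{eq:V}
\sum_ek_eV_e^2\le\frac{16\,d\,\theta}{\nu}R^2 .
\end{equation}

\paragraph{The change at one pool.}
We claim that
\begin{equation}\label{eq:one}
|T(\beta)_e-T(\beta')_e|\le60\theta|z_e|+6\eta\,k_eV_e+2k_e\sum_{p\ni e}(\alpha_p+\alpha'_p)D_p .
\end{equation}
By symmetry, assume $N_e\ge N'_e$. If $N'_e=0$, the first term suffices. Otherwise draw routes $p$ and $p'$ through $e$ with probabilities $\alpha_p/N_e$ and $\alpha'_{p'}/N'_e$. Their total variation distance is at most $V_e/N_e$, so we may couple them to differ with at most this probability. Then
\[
T(\beta)_e-T(\beta')_e=z_e\,\mathbf E\,g(\rho_{p,e})+k_eN'_e\,\mathbf E\big[g(\rho_{p,e})-g(\rho'_{p',e})\big].
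\]
The first term is at most $60\theta|z_e|$ in absolute value. Every route $p''$ through $e$ has $|\rho_{p'',e}-\rho'_{p'',e}|\le D_{p''}$. Applying~\eqref{eq:exchange} in each of the two equilibria gives
\[
\rho_{p,e}\le\rho'_{p',e}+3\eta+D_{p'},\qquad \rho'_{p',e}\le\rho_{p,e}+3\eta+D_p .
\]
Therefore $|\rho_{p,e}-\rho'_{p',e}|\le3\eta\,\mathbf 1[p\ne p']+D_p+D_{p'}$. Taking expectations and using $N'_e\le N_e$ proves~\eqref{eq:one}.

\paragraph{Summing over pools.}
The first term of~\eqref{eq:one} has norm at most $60\theta R$ by~\eqref{eq:stab}. The second has norm at most $24\eta\sqrt{d\theta/\nu}\,R=0.24R$ by~\eqref{eq:V}. For the third, we use Cauchy--Schwarz twice, together with $k_e(N_e+N'_e)\le60\theta$. Its squared norm is at most
\[
240\,\theta d\sum_p(\alpha_p+\alpha'_p)D_p^2
\le240\,\theta d^2\sum_e(N_e+N'_e)(h_e-h'_e)^2
\le(120\,d\theta)^2R^2 .
\]
The total is at most $(0.24+180\,d\theta)R\le R/2$. \qed

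\subsection{Proof of Lemma~\ref{lem:fixed}}
By hypothesis, $h_e=k_eN_e-\beta_e$ is within $\xi$ of $k_e\sum_{p\ni e}\alpha_pe^{-\rho_{p,e}}$. Multiplying by $e^{\chi(h_e)}\le2$ gives
\[
\Big|e^{h_e}-1-k_e\sum_{p\ni e}\alpha_p\exp\Big(-\sum_{e'<_p\,e}(f_{e'}+h_{e'})\Big)\Big|\le2\xi .
\]
Let $h^*_e=\ln(1+k_ex_e)$, where $x_e$ is the true load under $\alpha$. By~\eqref{eq:loads}, the vector $h^*$ makes the left side zero when the unrounded $f$ is used. Put $D=\max_e|h_e-h^*_e|$. Subtracting the two relations, and using $|e^{h_e}-e^{h^*_e}|\ge|h_e-h^*_e|/2$ and $k_eN_e\le30\theta$, we obtain
\[
D/2\le2\xi+60\,d\theta\,(D+\xi).
\]
So $D\le5\xi$, and the true cost $c_p$ is within $7d\xi$ of $C_p-\psi_p(\alpha_p)$ for every route. If $p$ is used and $p'$ is any route, then
\[
c_p\le C_p+7d\xi\le C_{p'}+7d\xi\le c_{p'}+\Psi+14d\xi=c_{p'}+2\Psi . \qquad\qed
\]

\section{Proof of Proposition~\ref{prop:mev}}\label{app:mev}
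With $\eps=0$, all pools in the lever of $w$ have the same value $v=u\sigma_w$, and $0\le\sigma_w\le1$. Put $Y=Zy(v)\in[0,1]$. Every used route pays its users the price $q^2$, so it yields revenue $\alpha_pq^2(e^{\tau_p}-1)$.

An odd link has $\alpha_p=t_je^v$ and $\tau_p=s$. An even link has $\alpha_p=qt_je^v$ and $\tau_p=3s$. The links of this lever therefore yield
\[
\frac{e^v}{Z}\Big(q\sum_{j\text{ odd}}(L-r_j)+(1+q+q^2)\sum_{j\text{ even}}(L+r_j)\Big).
\]
By~\eqref{eq:solved}, for $1\le j\le m$,
\[
r_j+Y=q^jY+\sum_{i<j}q^{j-1-i}\gamma_i .
\]
Only read ports appear in the last sum, so $\sum_{j=1}^m|r_j+Y|\le Z+9Z$. Replacing every $r_j$ by $-Y$ thus changes the revenue by at most $31$. The gate route of $w$ yields less than $1$, and the direct route yields nothing. Up to an error of $32\le0.01\,m/Z$, the revenue attributed to $w$ is
\[
\frac mZ\,e^v\Big(10(1+q)^2-\frac{1+q^2}{2}\,Y\Big).
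\]
Here $0.999\le q\le1$, while $e^v-1$ and $|Y-\sigma_w|$ are below $10^{-6}$. The factor multiplying $m/Z$ is therefore within $0.05$ of $40-\sigma_w$. Averaging over $w$ completes the proof. \qed

\end{document}
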